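# A maximum principle for the echo state property

Claude

*Autonomous unpublished manuscript*

**Abstract**

An echo state network has the *echo state property* (ESP) if its state is determined by the history of its input. Yildiz, Jaeger, and Kiebel showed that a network with 1-Lipschitz units, no output feedback and a compact state space has the ESP for any input if its weight matrix is diagonally Schur stable. We prove this theorem by evaluating one inequality at one maximum point, without a contraction constant, an iteration or a stability theorem. For tanh units the same proof covers the semidefinite boundary case, where a contraction constant need not exist. We also replace the bifurcation analysis by which these authors showed that a spectral radius below unity is not sufficient: with two or more tanh units and zero input, the ESP can fail whatever the characteristic polynomial of the weight matrix.

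*Keywords:* Echo state network; Diagonally Schur stable; Maximum principle; Spectral radius

## 1. Introduction

In an echo state network (ESN) (Jaeger, 2001), an input signal drives a fixed recurrent network, the reservoir, and only a readout of the reservoir state is trained. This makes sense when the state depends on the input history alone, a requirement known as the *echo state property* (ESP).

Yildiz, Jaeger, and Kiebel (2012) clarified how the ESP depends on the reservoir matrix $W$. By a bifurcation analysis they showed that a spectral radius $\rho(W)<1$ does not guarantee it. Their main theorem (Theorem 4.1, there and here) states that diagonal Schur stability of $W$ does. They give two proofs. One passes to a time-varying linear system and then uses a Lyapunov stability theorem and the forward characterization of the ESP. The other reduces the claim to the criterion of Buehner and Young (2006).

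The argument behind that criterion, which is Jaeger's contraction argument in a diagonally weighted norm, is the simplest earlier proof known to us. Later treatments reach stronger stability conclusions from the same matrix condition, using incremental Lyapunov functions (D'Amico, La Bella, & Farina, 2022) or multiplier inequalities (Gokhale, Proskurnikov, Kawano, & Bullo, 2026). All of these arguments first establish a uniform decrease per time step and then accumulate it over time.

Here we show that both steps can be omitted. It is enough to look at an extremal difference between two state sequences. The device of replacing a contraction constant by an extremum is classical: it is familiar from the textbook proof of the fixed point theorem of Edelstein (1962) on compact spaces. Our contribution is to apply it directly to the left-infinite sequences in the definition of the ESP.

After fixing notation in Section 2, we construct counterexamples to the spectral radius criterion without bifurcation theory (Section 3). Section 4, which is independent of Section 3, contains the proof of the main theorem, a comparison with the contraction proof, and the boundary and leaky integrator cases. Section 5 discusses what is gained and what is not.

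## 2. Echo state networks

We consider the standard ESN without output feedback,

$$x_{k+1}=F(x_k,u_{k+1})=f(Wx_k+W^{in}u_{k+1}), \tag{1}$$

with $W\in\mathbb R^{N\times N}$ and $W^{in}\in\mathbb R^{N\times K}$. The activation $f=(f_1,\dots,f_N)^T$ acts component-wise and satisfies

$$|f_i(\alpha)-f_i(\beta)|\le|\alpha-\beta|\qquad(\alpha,\beta\in\mathbb R). \tag{2}$$

This includes tanh and all units with derivative in $[-1,1]$, the class for which Yildiz et al. (2012, Section 6) assert their theorem. Absolute values of vectors and matrices, and inequalities between vectors, are taken entry by entry.

As in that paper, we assume the *compactness condition*: states and inputs lie in nonempty compact sets $X\subset\mathbb R^N$ and $U\subset\mathbb R^K$ with $F(X\times U)\subseteq X$. For tanh units one can take $X=[-1,1]^N$. A sequence $(x_k)_{k\le0}$ in $X$ is *compatible* with $(u_k)_{k\le0}$ if $x_k=F(x_{k-1},u_k)$ for all $k\le0$.

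**Definition 2.1** (*Echo State Property*; Jaeger, 2001)**.** The network has the ESP with respect to $U$ if $x_0=y_0$ whenever $(x_k)_{k\le0}$ and $(y_k)_{k\le0}$ are compatible with the same input sequence in $U$.

The ESP holds *for any input* if this is true for every $W^{in}$ and all $X,U$ satisfying the compactness condition.

## 3. Fixed points in echo state networks with small spectral radius

In this section $f=\tanh$, $X=[-1,1]^N$ and $U=\{0\}$, so that

$$x_{k+1}=\tanh(Wx_k). \tag{3}$$

Every fixed point gives a constant sequence compatible with the zero input. Since the origin is fixed, one further fixed point rules out the ESP.

### 3.1. Two dimensional case

Yildiz et al. (2012, Section 3.2) study the matrices

$$W=\begin{pmatrix}0&b\\-d/b&1+c\end{pmatrix},\qquad 0<c<1,\quad cb^2>1, \tag{4}$$

with determinant $d$. They find additional fixed points through a degenerate bifurcation followed by a pitchfork bifurcation. The existence of these points can be read off from one derivative.

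**Proposition 3.1.** *Let $W$ be as in Eq. (4). For $d=c$, system (3) has at least three fixed points. For all $d>c$ sufficiently close to $c$, it has at least five, and $\rho(W)<1$.*

**Proof.** The fixed points are the vectors $(\tanh(bs),s)^T$, where $s\in(-1,1)$ is a zero of the odd function

$$h(s)=(1+c)s-\frac db\tanh(bs)-\operatorname{arctanh}s.$$

We have $h(s)\to-\infty$ as $s\to1$, and

$$h'(s)=c-d+d\tanh^2(bs)-\frac{s^2}{1-s^2}.$$

For $d=c$, the quotient $h'(s)/s^2$ tends to $cb^2-1>0$ as $s\to0$. Hence $h(s_0)>0$ for some $s_0\in(0,1)$, and $h$ has a zero in $(s_0,1)$. For slightly larger $d$ we still have $h(s_0)>0$, while $h'(0)<0$ gives another zero in $(0,s_0)$. Oddness yields the stated counts. Finally, for small $d-c>0$, both roots of the characteristic polynomial $(\lambda-c)(\lambda-1)+(d-c)$ lie in $(c,1)$. □

### 3.2. Arbitrary dimension and spectrum

It is simpler still to choose the fixed point first and solve for the weights, as is done for associative memories (Personnaz, Guyon, & Dreyfus, 1985). This prescribes $W$ on a single vector, which leaves its spectrum free.

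**Theorem 3.2.** *Let $\chi$ be a monic real polynomial of degree $N\ge2$. There is a matrix $W\in\mathbb R^{N\times N}$ with characteristic polynomial $\chi$ for which system (3) has a nonzero fixed point, and therefore lacks the ESP. The fixed point can be made asymptotically stable.*

**Proof.** Let $r>0$, $v=(r,2r,\dots,2r)^T$ and $x^*=\tanh v$, and let $e_i$ be the standard basis vectors. The matrix $B$ with columns $x^*,v,e_3,\dots,e_N$ has determinant $r(2\tanh r-\tanh 2r)>0$. Let $C$ be the companion matrix of $\chi$, written so that $Ce_1=e_2$, and put $W=BCB^{-1}$. Then $Wx^*=v$, that is, $\tanh(Wx^*)=x^*$.

For stability, let $r\to\infty$. Since $\det B\sim r$, Cramer's rule shows that the entries of $W$ grow at most polynomially in $r$. On the other hand, $\cosh^{-2}v_i\le4e^{-2r}$. So the Jacobian $\operatorname{diag}(\cosh^{-2}v_i)\,W$ at $x^*$ has norm below 1 for large $r$. □

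**Example 3.1.** For $\chi(\lambda)=\lambda^2$ and $r=\frac12\ln3$ we obtain

$$W=\frac{5\ln3}{2}\begin{pmatrix}2&-1\\4&-2\end{pmatrix},\qquad x^*=\begin{pmatrix}1/2\\4/5\end{pmatrix}.$$

Here $Wx^*=(\frac12\ln3,\ \ln3)^T$, so $x^*$ is fixed. The ESP fails although $W^2=0$.

## 4. Sufficient conditions for the echo state property

### 4.1. The standard ESN

**Definition 4.1.** The matrix $W$ is *diagonally Schur stable* if $W^TPW-P$ is negative definite for some $P=\operatorname{diag}(p_1,\dots,p_N)$ with all $p_i>0$. In terms of $V(z)=z^TPz$, this says that

$$V(Wz)<V(z)\qquad\text{for all }z\ne0. \tag{5}$$

**Theorem 4.1** (Yildiz et al., 2012)**.** *If $W$ is diagonally Schur stable, then network (1), with units satisfying Eq. (2), has the ESP for any input.*

**Proof.** Let $z_k=x_k-y_k$, $k\le0$, be the difference of two state sequences compatible with the same input. By Eq. (2), $|z_k|\le|Wz_{k-1}|$. The closure of $\{z_k:k\le0\}$ is compact, so $z\mapsto V(Wz)$ attains its maximum there at some point $\zeta$. As $V$ is a positively weighted sum of squared entries,

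$$V(z_k)\le V(Wz_{k-1})\le V(W\zeta)\qquad\text{for all }k\le0. \tag{6}$$

Since $\zeta$ lies in the closure of the $z_k$, it follows that $V(\zeta)\le V(W\zeta)$. Thus $\zeta=0$ by Eq. (5), and Eq. (6) gives $z_k=0$ for all $k\le 0$. □

**Remark** (*Comparison with the contraction proof*)**.** Reduced to its essentials and written in our notation, the argument of Buehner and Young (2006) has four steps:

(i) Show that $V(z_k)\le V(Wz_{k-1})$.

(ii) Strengthen Eq. (5) to $V(Wz)\le qV(z)$ with a constant $q<1$, using the singular values of $P^{1/2}WP^{-1/2}$, or using homogeneity and a maximum over the unit sphere.

(iii) Deduce $V(z_0)\le q^nV(z_{-n})$ by induction.

(iv) Bound $V(z_{-n})$ by compactness of $X$ and let $n\to\infty$.

We keep step (i), which is due to them, and replace steps (ii)–(iv) by the choice of $\zeta$. One can merge (iii) and (iv) by taking a supremum over $k$, but (ii) is then still needed.

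Our proof uses no linearity of $z\mapsto Wz$, only that this map is continuous and fixes the origin. It therefore also works in cases where step (ii) is false.

**Corollary 4.2.** *Let $f=\tanh$. If $W^TPW-P$ is negative semidefinite for some positive definite diagonal $P$, then network (1) has the ESP for any input.*

**Proof.** Since $\cosh(\alpha+\beta)\ge1$,

$$|\tanh\alpha-\tanh\beta|=\frac{2\sinh|\alpha-\beta|}{\cosh(\alpha-\beta)+\cosh(\alpha+\beta)}\le2\tanh\frac{|\alpha-\beta|}{2}.$$

Hence $|z_k|\le|G(z_{k-1})|$, where $G(z)=2\tanh(Wz/2)$. For $z\neq0$ we have $V(G(z))<V(z)$: this is clear if $Wz=0$, and otherwise $V(G(z))<V(Wz)\le V(z)$. Now repeat the proof of Theorem 4.1 with $G(z)$ in place of $Wz$. □

For example, $W=I$ is covered. With zero input the update then has Jacobian $I$ at the origin, so it has no Lipschitz constant below 1 in any norm. The case $P=I$ of the corollary, in which the largest singular value of $W$ may equal 1, is due to Mayer (2017). He treats it by iterating a distance-dependent contraction estimate.

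**Remark.** The Lyapunov proof of Yildiz et al. (2012) establishes the ESP in an equivalent forward form, namely uniform convergence of state sequences. We did not need this form. For completeness, the Appendix derives it from the same maximum principle, without appeal to the equivalence.

### 4.2. Leaky integrator ESNs

For $a,\Delta t>0$ with $a\Delta t<1$, the leaky integrator network is

$$x_{k+1}=(1-a\Delta t)x_k+\Delta t\tanh(Wx_k+W^{in}u_{k+1}). \tag{7}$$

The compactness condition holds, for instance, with $X=[-1/a,1/a]^N$. Let $\tilde M=(1-a\Delta t)I+\Delta t|W|$, and define $\hat M$ by

$$\hat M_{ij}=\Delta t|w_{ij}|\quad(i\ne j),\qquad \hat M_{ii}=\max_{0\le\ell\le1}|1-a\Delta t+\ell\,\Delta t\,w_{ii}|.$$

Yildiz et al. (2012, Corollaries 4.3 and 4.4) obtain the following criteria from stability theorems of Hu and Wang (2002). On left-infinite sequences they reduce to the standard comparison argument for non-negative matrices.

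**Proposition 4.3.** *If $\rho(\hat M)<1$ or $\rho(\tilde M)<1$, then network (7) has the ESP for any input.*

**Proof.** Define $z_k$ as before. The difference quotients of tanh lie in $[0,1]$, so

$$z_k=[(1-a\Delta t)I+\Delta t\,L_kW]z_{k-1}$$

for diagonal matrices $L_k$ with entries in $[0,1]$. Thus $|z_k|\le M|z_{k-1}|$ for both $M=\hat M$ and $M=\tilde M$. The entry-wise supremum $s=\sup_{k\le0}|z_k|$ is finite and satisfies $s\le Ms$. Since $M$ has non-negative entries, $0\le s\le M^ns$ for all $n$. If $\rho(M)<1$, then $M^ns\to0$ and $s=0$. □

## 5. Discussion

The definition of the ESP concerns bounded sequences in which every term has a predecessor. Diagonal Schur stability makes each nonzero state difference strictly smaller than its predecessor, as measured by $V$. There can thus be no largest nonzero difference, and passing to the closure turns this observation into a proof.

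The contraction proof was already short, so the saving in length for Theorem 4.1 is modest. The simplification lies in removing its quantitative part, and Corollary 4.2 shows that this part has not merely been disguised. The price is that we obtain no rate of forgetting. The theorem asserts none, but when an exponential rate is wanted, the constant $q$ remains the right tool.

For the counterexamples, Theorem 3.2 reduces the insufficiency of $\rho(W)<1$ to a change of basis. Recent work has relied on the family (4) (Ortega & Rossmannek, 2024) or on numerically computed fixed points (Simeon, 2026) for examples of this kind. We have not addressed the numerical observations of Yildiz et al. (2012) on basins of attraction and periodic orbits.

For reservoirs without feedback and with compact state space, we summarize:

- With 1-Lipschitz units, diagonal Schur stability gives the ESP through a single maximum.
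- With tanh units, the semidefinite matrix inequality already suffices.
- With at least two tanh units, no choice of eigenvalues alone guarantees the ESP for zero input.

## Appendix. The forward form of the echo state property

We show that, under the hypotheses of Theorem 4.1 or Corollary 4.2, there is a sequence $\delta_k\to0$ such that $\|x_k-y_k\|\le\delta_k$ for all $k\ge0$, all $x_0,y_0\in X$ and every common input $(u_k)_{k\ge1}$ in $U$.

**Proof.** Put $G(z)=Wz$ in the first case and $G(z)=2\tanh(Wz/2)$ in the second. Let $Z_k$ be the closure of the set of all differences $x_k-y_k$ that occur at time $k$ under a common input. These sets are nonempty and compact. Regarding $x_1,y_1$ as initial states shows that $Z_{k+1}\subseteq Z_k$. Let $Z=\bigcap_kZ_k$.

For every continuous function $\varphi$, the numbers $\max_{Z_k}\varphi$ decrease to $\max_Z\varphi$, because any sequence of maximizers has a subsequence converging to a point of $Z$.

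The inequality $|z_{k+1}|\le|G(z_k)|$ gives $\max_{Z_{k+1}}V\le\max_{Z_k}V\circ G$. Let $\zeta$ maximize $V\circ G$ on $Z$. Then

$$V(\zeta)\le\max_ZV\le V(G(\zeta)).$$

As before, this forces $\zeta=0$, and hence $Z=\{0\}$. Taking $\varphi=\|\cdot\|$ shows that $\delta_k=\max_{z\in Z_k}\|z\|$ tends to zero. □

## References

Buehner, M., & Young, P. (2006). A tighter bound for the echo state property. *IEEE Transactions on Neural Networks*, *17*(3), 820–824.

D'Amico, W., La Bella, A., & Farina, M. (2022). An incremental input-to-state stability condition for a generic class of recurrent neural networks. arXiv:2210.09721.

Edelstein, M. (1962). On fixed and periodic points under contractive mappings. *Journal of the London Mathematical Society*, *37*, 74–79.

Gokhale, A., Proskurnikov, A. V., Kawano, Y., & Bullo, F. (2026). Contracting neural networks: sharp LMI conditions with applications to integral control and deep learning. arXiv:2604.00119.

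Hu, S., & Wang, J. (2002). Global stability of a class of discrete-time recurrent neural networks. *IEEE Transactions on Circuits and Systems I*, *49*(8), 1104–1117.

Jaeger, H. (2001). The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148.

Mayer, N. M. (2017). Echo state condition at the critical point. *Entropy*, *19*(1), 3.

Ortega, J.-P., & Rossmannek, F. (2024). State-space systems as dynamic generative models. arXiv:2404.08717.

Personnaz, L., Guyon, I., & Dreyfus, G. (1985). Information storage and retrieval in spin-glass like neural networks. *Journal de Physique Lettres*, *46*, 359–365.

Simeon, Q. (2026). Which partial recordings identify a neural circuit? Coverage conditions and a pooled-covariance estimator. arXiv:2603.18497.

Yildiz, I. B., Jaeger, H., & Kiebel, S. J. (2012). Re-visiting the echo state property. *Neural Networks*, *35*, 1–9.
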